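# Limiting Eigenvalue Distributions of Products of g-Toeplitz Structures with Size-Dependent Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $g\ge2$, Ngondiep showed under a technical hypothesis that products $T_{n,g}(f_1)T_{n,g}(f_2)$ of $g$-Toeplitz matrices with fixed bounded symbols are clustered at zero. We determine how much of this statement holds uniformly in the symbols. For products of two or more $g$-Toeplitz contractions whose entries may depend on $n$, the subsequential limits of the eigenvalue distributions are exactly the probability measures on the closed unit disc with $\int z^k\,d\mu=0$ for all $k\ge1$. All of them are attained along one explicit sequence of sizes. Hence the zero distribution formula holds uniformly for harmonic test functions and for no others. For products of norm at most $M\geq 1$, the largest limiting proportion of eigenvalues at $1$ is $(M-1)/(M+1)$. If the norms may grow, however slowly, every probability measure on $\mathbb C$ is a subsequential limit.

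**AMS SC:** 15A18, 15A29, 15B05, 65F08.

## 1. Introduction

Let $g$ be a positive integer. An $n\times n$ matrix is *$g$-Toeplitz* if it has the form $[a_{r-gs}]_{r,s=0}^{n-1}$. We write $T_{n,g}(f)$ when the $a_k$ are the Fourier coefficients of a function $f$ on the unit circle $\mathbb T$. This is a submatrix of a Laurent matrix, so $\|T_{n,g}(f)\|\le\|f\|_\infty$. For $g\ge2$ such matrices describe subdivision steps and multigrid prolongations; see [9].

For $g=1$ and real $f$, Szegő's theorem says that the mean of a test function $F$ over the eigenvalues tends to the mean of $F\circ f$. For complex $f$, Tilli proved this for harmonic $F$ [12]. He also proved it for all continuous $F$ when $f$ is bounded and its essential range has empty interior and connected complement [13]. Products of Toeplitz matrices were treated in [11].

For $g\ge2$ the singular values were described in [9]. Serra-Capizzano and Sesana [10] conjectured that the eigenvalues cluster at zero for Wiener symbols, and bounded real symbols were considered in [7]. For $A_n=T_{n,g}(f_1)T_{n,g}(f_2)$, with $f_1,f_2\in L^\infty(\mathbb T)$ subject to a further technical condition, the main result of [8] is

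$$\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(A_n))=F(0)\tag{1}$$

for every continuous $F$ with compact support.

The motivation in [8] is preconditioning by $g$-Toeplitz matrices. The entries of a preconditioner usually depend on $n$, as they do for the $g$-circulants used in [2]. It is therefore natural to ask whether (1) can be made uniform over bounded sets of matrices, and what happens without the bound. The $g$-circulants show that some loss is unavoidable, because their nonzero eigenvalues form regular polygons centred at the origin (see [10] and Section 5). To our knowledge, the possible limits have not been determined, and no limit without rotational symmetry has been exhibited.

We consider products of $d$ factors with $g\ge2$ and $g^d\ge4$. This covers every product of at least two factors, and single matrices when $g\ge4$. A *limit law* is a limit of eigenvalue distributions along some sequence of sizes. We prove the following.

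1. The limit laws of products of norm at most $1$ are exactly the probability measures on the closed unit disc whose moments $\int z^k\,d\mu$, $k\ge1$, vanish (Theorem 3.1). Thus (1) holds uniformly over these products if and only if $F$ is harmonic in the open disc.
2. Under the norm bound $M\ge1$, the largest limiting proportion of eigenvalues at $1$ is $(M-1)/(M+1)$ (Corollary 3.2).
3. If the norms may tend to infinity, at any prescribed rate, every probability measure on $\mathbb C$ is a limit law. Moreover, there are fixed bounded coefficient sequences, not required to come from integrable functions, for which the products of finite sections have all these limit laws (Theorems 4.1 and 4.2).
4. Bounded normal products have only rotation invariant limit laws. For any product, a nonzero eigenvalue has geometric multiplicity at most $(1+o(1))\,dn/\log_g n$. Both statements are sharp (Section 5).

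The constructions in items 1–3 use special sizes, for example $n=(g+1)^k$ when $d=2$.

The main step is an inverse eigenvalue theorem with an almost optimal norm bound. Inverse problems for other structured classes were solved by Friedland [3] and Landau [6]. We perturb a nilpotent matrix at which the characteristic polynomial has an invertible Jacobian, an idea due to Drew, Johnson, Olesky and van den Driessche [1]. What is new is a nilpotent product of $g$-Toeplitz matrices, of norm close to $1$, at which the inverse Jacobian is subexponential in $n$. The restrictions on the spectrum come from displacement rank, in the sense of [5].

Section 2 collects definitions and tools. Section 3 characterizes the limit laws of bounded products, and Section 4 removes the bound. Section 5 contains examples, and Section 6 lists what remains open.

## 2. Definitions and main tools

Fix $g\ge2$ and $d\ge1$, and put $G=g^d$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_1$ for the trace norm. The trace norm is at most the sum of the moduli of the entries. The singular value inequality $\sigma_j(I+Y)\le1+\sigma_j(Y)$ gives

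$$|\det(I+Y)|\le e^{\|Y\|_1},\qquad\text{and}\qquad\|(I+Y)^{-1}\|\le e^{\|Y\|_1}\ \text{ if }\det(I+Y)=1.\tag{2}$$

**Definition 2.1.** Let $\mathcal P_n$ be the set of products of $d$ $g$-Toeplitz matrices of size $n$. For an $n\times n$ matrix $A$ put $\mu_A=\frac1n\sum_j\delta_{\lambda_j(A)}$. A probability measure $\mu$ is a *limit law* of $\{A_n\}$ if $\mu_{A_n}\to\mu$ weakly along a subsequence.

Distances between probability measures are taken in the Lévy–Prokhorov metric. The *zero distribution* of a polynomial is the normalized counting measure of its zeros.

**Definition 2.2.** A *representing measure* is a compactly supported probability measure $\mu$ on $\mathbb C$ such that $\int z^k\,d\mu=0$ for all $k\ge1$.

**Definition 2.3.** An integer $n\ge2$ is *admissible* if every prime factor of $n$ divides $G-1$, and $4\mid G-1$ in case $4\mid n$.

Admissible integers are coprime to $g$. If $G\ge4$ there are infinitely many, since $G-1$ then has an odd prime factor or is divisible by $4$. For $d=2$ they include all powers of $g+1$.

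**Theorem 2.1** (Hull and Dobell [4]). *If $n$ is admissible, the map $x\mapsto Gx+1$ permutes $\mathbb Z/n\mathbb Z$ in a single cycle.*

The first lemma is the classical sweeping of a measure onto a circle.

**Lemma 2.1.** *Let $\nu$ be a probability measure on $\{|z|\le a\}$, let $M>a$, and put*

$$\beta=\frac{M-a}{M+a},\qquad p_\nu(t)=\int\frac{M^2-|z|^2}{|Me^{it}-z|^2}\,d\nu(z).$$

*The sum of $\beta\nu$ and the measure $(1-\beta p_\nu(t))\frac{dt}{2\pi}$ on the circle $z=Me^{it}$ is a representing measure. Consequently, representing measures are weakly dense among all probability measures on $\mathbb C$.*

*Proof.* The sum is nonnegative because $p_\nu\le1/\beta$. By Poisson's formula, $\nu$ and $p_\nu\,dt/2\pi$ give the same integral to $z^k$ for every $k\ge0$. So the sum has the moments of the uniform measure on the circle. For density, let $M\to\infty$ and recall that compactly supported measures are dense. ∎

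**Lemma 2.2.** *Let $0<r<\varrho<1$, $0<\varepsilon<1$ and $q=\lfloor(1-\varepsilon)n\rfloor$. Let $P_n$ be monic of degree $q$ with zeros in $\{|z|\le r\}$, and suppose that the zero distributions converge to a representing measure. Then $P_n$ divides a monic polynomial of degree $n$ whose other coefficients have modulus at most $\varrho^{\varepsilon n}e^{o(n)}$.*

*Proof.* Let $m_{n,k}$ be the $k$-th moment of the zero distribution. Then $|m_{n,k}|\le r^k$, and $m_{n,k}\to0$ for each $k\ge1$. Hence, uniformly for $|z|\ge\varrho$,

$$\frac1q\log|P_n(z)|=\log|z|-\operatorname{Re}\sum_{k\ge1}\frac{m_{n,k}}{kz^k}=\log|z|+o(1).$$

Let $R_n$ be the remainder of $\lambda^n$ on division by $P_n$. For $|\lambda|=1$, Cauchy's formula gives

$$R_n(\lambda)=\frac{P_n(\lambda)}{2\pi i}\oint_{|z|=\varrho}\frac{z^n\,dz}{P_n(z)(\lambda-z)}.$$

Thus $|R_n|\le\varrho^{n-q}e^{o(n)}$ on $\mathbb T$, and the same bound holds for its coefficients. Take $\lambda^n-R_n(\lambda)$. ∎

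For $\omega\in\mathbb T$ put $e(\omega)=n^{-1/2}(1,\omega,\dots,\omega^{n-1})^T$. A *grid* is a rotated copy of the set of $n$-th roots of unity. As $\omega$ runs over a grid, the vectors $e(\omega)$ form an orthonormal basis. If $\gcd(n,g)=1$, the $g$-th powers of the points of a grid form another grid.

**Lemma 2.3.** *Let $\gcd(n,g)=1$ and let $\{\omega_j\}$ be a grid. The matrix $T=\sum_jx_j\,e(\omega_j)e(\omega_j^g)^*$ is $g$-Toeplitz, with coefficients*

$$a_k=\frac1n\sum_jx_j\omega_j^k.\tag{3}$$

*Its singular values are the $|x_j|$. Moreover, $T=T_{n,g}(f)$ for a trigonometric polynomial $f$ with $\|f\|_\infty\le5g\max_j|x_j|$.*

*Proof.* Only the last assertion needs proof. Let $\mathcal F_N\ge0$ be the Fejér kernel with coefficients $(1-|k|/N)_+$. The coefficients of $V=2\mathcal F_{2gn}-\mathcal F_{gn}$ equal $1$ for $|k|\le gn$, so $f(z)=\frac1n\sum_jx_jV(\omega_jz)$ generates $T$. If $n\mid N$, then

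$$\frac1n\sum_j\mathcal F_N(\omega_jz)\le\sum_{n\mid k}(1-|k|/N)_+=\frac Nn.$$

This gives the constant $2\cdot2g+g$. ∎

## 3. Spectral distribution results for bounded sequences of products

**Theorem 3.1.** *Let $g\ge2$ and $g^d\ge4$. For a probability measure $\mu$ on $\mathbb C$, the following are equivalent.*

*(i) $\mu$ is a limit law of matrices $A_n\in\mathcal P_n$ with $\|A_n\|\le1$.*

*(ii) $\mu$ is a representing measure supported in the closed unit disc.*

*(iii) There are products $A_n=T_{n,g}(f_{1,n})\cdots T_{n,g}(f_{d,n})$, with $\|T_{n,g}(f_{i,n})\|\le1$ and $\|f_{i,n}\|_\infty\le5g$, such that $\mu_{A_n}\to\mu$ as $n\to\infty$ through all admissible integers.*

The proof needs several intermediate results. The first two give the necessity of (ii), and they hold for all $g\ge2$, $d\ge1$ and $n$. Let $S$ be the cyclic shift of $\mathbb C^n$, which sends the $s$-th coordinate vector to the $(s+1)$-st.

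**Lemma 3.1.** *If $X$ is a product of $k$ $g$-Toeplitz matrices and $j\ge0$, then*

$$\operatorname{rank}(XS^j-S^{g^kj}X)\le3jg^k.$$

*Proof.* For a single factor $T$, the matrices $TS$ and $S^gT$ agree outside the last column and the first $g$ rows. By telescoping, $TS^j-S^{gj}T$ has rank at most $(g+1)j$. Moving $S^j$ through all $k$ factors produces an error of rank at most $(g+1)j(1+g+\dots+g^{k-1})\le3jg^k$. ∎

**Lemma 3.2.** *Let $a\ne b$ be integers and suppose that $\operatorname{rank}(XS^a-S^bX)\le\rho$. For every integer $t\ge1$ with $t|a-b|\le n$,*

$$|\operatorname{tr}X|\le\|X\|\left(\frac n{\sqrt t}+t\rho\right).$$

*In particular, for $A\in\mathcal P_n$ and $k\ge1$,*

$$|\operatorname{tr}A^k|\le5\,\|A^k\|\,G^{k/3}n^{2/3}.\tag{4}$$

*Proof.* The matrix $XS^{aj}-S^{bj}X$ has rank at most $j\rho$ and norm at most $2\|X\|$. Therefore

$$|\operatorname{tr}X-\operatorname{tr}(S^{(b-a)j}X)|\le2j\rho\|X\|.$$

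Average over $0\le j<t$. The matrices $S^{(b-a)j}$ are orthogonal in the Frobenius inner product, so their average has Frobenius norm $\sqrt{n/t}$. The Cauchy–Schwarz inequality gives the first bound.

Estimate (4) is trivial if $G^k>n$. Otherwise take $a=1$, $b=G^k$, $\rho=3G^k$ and $t=\lfloor(n/G^k)^{2/3}\rfloor$. ∎

We turn to the construction. Let $G\ge4$, let $n$ be admissible, and put

$$\theta=\exp\frac{2\pi i}{(G-1)n},\qquad\eta=\exp\frac{2\pi i}g,\qquad L=\Big\lfloor\tfrac12\log_Gn\Big\rfloor.$$

We have $(\theta e^{2\pi ix/n})^G=\theta e^{2\pi i(Gx+1)/n}$. By Theorem 2.1, the map $z\mapsto z^G$ permutes the grid through $\theta$ in a single cycle. Label this grid $\zeta_0,\dots,\zeta_{n-1}$, with $\zeta_n=\zeta_0$, so that

$$\zeta_0=\theta^{G^L},\qquad\zeta_{j+1}^G=\zeta_j.$$

For $j\le L$ we have $\zeta_j=\theta^{G^{L-j}}$. The cycle thus begins with a run of points close to the fixed point $1$, and

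$$|\zeta_j-\zeta_0|\le3n^{-1/2}\qquad(0\le j\le L).\tag{5}$$

Put $v_j=e(\zeta_j)$ and $\xi_j=\eta\zeta_{j+1}$. The $\xi_j$ form a second grid, and $\xi_j^g=\zeta_{j+1}^g$. Given $x^{(1)},\dots,x^{(d)},y\in\mathbb C^n$, define

$$\begin{aligned}T_1&=\sum_{j=0}^{n-1}\big(x_j^{(1)}e(\zeta_{j+1})+y_je(\xi_j)\big)\,e(\zeta_{j+1}^g)^*,\\ T_i&=\sum_{j=0}^{n-1}x_j^{(i)}\,e\big(\zeta_{j+1}^{g^{i-1}}\big)\,e\big(\zeta_{j+1}^{g^i}\big)^*\qquad(2\le i\le d).\end{aligned}\tag{6}$$

These matrices are $g$-Toeplitz by Lemma 2.3. Their product $A=T_1\cdots T_d$ satisfies

$$Av_j=w_jv_{j+1}+c_je(\xi_j),\qquad w_j=\prod_{i\ge1}x_j^{(i)},\qquad c_j=y_j\prod_{i\ge2}x_j^{(i)}.\tag{7}$$

We denote the operator in (7) by $A(w,c)$, and we always take $w_{n-1}=0$. In the basis $\{v_j\}$,

$$A(w,c)=N+K\operatorname{diag}(c).$$

Here $N$ is the nilpotent weighted shift $Nv_j=w_jv_{j+1}$, and $K$ is the unitary matrix with entries $K_{lj}=v_l^*e(\xi_j)$.

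**Lemma 3.3.** *There is a constant $C$, depending only on $g$, such that for all $l$ and $j$,*

$$|K_{lj}|\ge\frac2{gn},\qquad\sum_{j=0}^{n-1}\left|\frac{K_{lj}}{K_{0j}}-1\right|\le C\,|\zeta_l-\zeta_0|\,n\log n.$$

*Proof.* Since $(\xi_j/\zeta_l)^n=\eta^n\ne1$, summing a geometric series gives

$$K_{lj}=\frac{1-\eta^n}{n(1-\xi_j/\zeta_l)},\qquad|1-\eta^n|\ge2\sin\frac\pi g\ge\frac4g.$$

This proves the first bound. It also gives

$$\left|\frac{K_{lj}}{K_{0j}}-1\right|=\frac{|\zeta_l-\zeta_0|}{|\zeta_l-\xi_j|}.$$

From $|K_{lj}|\le1$ we get $|\zeta_l-\xi_j|\ge4/(gn)$. The $\xi_j$ are equally spaced, so $\sum_j|\zeta_l-\xi_j|^{-1}\le Cn\log n$. ∎

The next proposition is the main step. We give the first $O(\log n)$ weights a value $W>1$. The linear response of the characteristic polynomial to $c$ is then dominated by the first rows of $K$. By (5) and Lemma 3.3, these rows are nearly equal in most columns.

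**Proposition 3.1.** *Fix $W>1$ and put $\gamma=\frac15\min\{1,\log_GW\}$. There is $n_0=n_0(g,d,W)$ with the following property. Let $n\ge n_0$ be admissible, let $m=\lceil2\log_Wn\rceil$ and $b\ge1$, and suppose that*

$$w_j=W\quad(j<m),\qquad1\le|w_j|\le b\quad(m\le j\le n-2),\qquad w_{n-1}=0.$$

*Then every monic polynomial of degree $n$ whose other coefficients have modulus at most $b^{-2n}\exp(-n^{1-\gamma})$ is the characteristic polynomial of $A(w,c)$ for some $c$ with $\|c\|\le1/n$.*

*Proof.* Define a polynomial map $\Phi:\mathbb C^n\to\mathbb C^n$ by

$$\det(I-zA(w,c))=1+\sum_{k=0}^{n-1}\Phi_k(c)z^{k+1}.$$

Its components are the non-leading coefficients of the characteristic polynomial. Since $N$ is nilpotent, $\Phi(0)=0$ and

$$\det(I-zA(w,c))=\det\big(I-z(I-zN)^{-1}K\operatorname{diag}(c)\big).\tag{8}$$

*Step 1: the Jacobian.* Put $\pi_0=1$ and $\pi_j=w_0\cdots w_{j-1}$ for $1\le j<n$. The linear part of (8) gives

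$$(\Phi'(0)c)_k=-\operatorname{tr}\big(N^kK\operatorname{diag}(c)\big)=-\sum_{j\ge k}\frac{\pi_j}{\pi_{j-k}}K_{j-k,j}\,c_j.$$

Thus $\Phi'(0)=-H\operatorname{diag}(\pi_jK_{0j})$, where $H$ is upper triangular with unit diagonal and

$$H_{j-l,j}=\frac1{\pi_l}\,\frac{K_{lj}}{K_{0j}}\qquad(0\le l\le j).$$

*Step 2: its inverse.* Let $H^0$ be the upper triangular Toeplitz matrix with $H^0_{j-l,j}=W^{-l}$. Its inverse is bidiagonal, with entries $1$ and $-1/W$, so $\|(H^0)^{-1}\|\le2$.

We sum the moduli of the entries of $H-H^0$ along each superdiagonal, using Lemma 3.3. For $l\le m$ we have $\pi_l=W^l$, so the $l$-th superdiagonal contributes at most

$$CW^{-l}|\zeta_l-\zeta_0|\,n\log n.$$

For $l>m$, both $|\pi_l|^{-1}$ and $W^{-l}$ are at most $n^{-2}$. All these superdiagonals together contribute $O(\log n)$. Use (5) for $l\le L$, and $|\zeta_l-\zeta_0|\le2$ otherwise. For large $n$ we obtain

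$$\|H-H^0\|_1=O\big((n^{-1/2}+W^{-L})\,n\log n\big)\le n^{1-2\gamma},$$

because $W^{-L}\le Wn^{-(\log_GW)/2}$.

Hence $(H^0)^{-1}H=I+Y$ has determinant $1$ and $\|Y\|_1\le2n^{1-2\gamma}$. Also $|\pi_jK_{0j}|\ge2/(gn)$. By (2),

$$\|\Phi'(0)^{-1}\|\le\Lambda:=gn\exp(2n^{1-2\gamma}).$$

*Step 3: the nonlinear equation.* Every power of $N$ has norm at most $W^mb^n\le Wn^2b^n$. Thus $\|(I-zN)^{-1}\|\le Wn^3b^n$ for $|z|=1$. Moreover, $\|K\operatorname{diag}(c)\|_1\le n\|c\|$.

Put $\delta=(Wn^4b^n)^{-1}$. By (2), (8) and Parseval's identity, $\|\Phi(c)\|\le3$ for $\|c\|\le\delta$. Cauchy's estimate gives $\|\Phi'(c)\|\le6/\delta$ for $\|c\|\le\delta/2$. On that ball the Schwarz lemma then gives

$$\|\Phi'(c)-\Phi'(0)\|\le24\|c\|/\delta^2.$$

Let $u\in\mathbb C^n$. On the closed ball of radius $\delta^2/(48\Lambda)\le1/n$ about $0$, the map

$$c\longmapsto c-\Phi'(0)^{-1}(\Phi(c)-u)$$

has Lipschitz constant at most $1/2$. It maps this ball into itself provided that

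$$\|u\|\le\frac{\delta^2}{96\Lambda^2}=\frac{b^{-2n}\exp(-4n^{1-2\gamma})}{96\,g^2W^2n^{10}}.$$

Its fixed point solves $\Phi(c)=u$. For large $n$, independently of $b$, the right-hand side exceeds $\sqrt n\,b^{-2n}\exp(-n^{1-\gamma})$. This covers all the polynomials in the statement. ∎

We can now prescribe all but a small proportion of the eigenvalues exactly.

**Proposition 3.2.** *Let $0<r<M$ and $0<\varepsilon<1$. Let $P_n$ be monic of degree $\lfloor(1-\varepsilon)n\rfloor$ with zeros in $\{|z|\le r\}$, and suppose that the zero distributions converge to a representing measure. For all large admissible $n$ there are matrices (6) with*

$$\max_j|x_j^{(1)}|+\max_j|y_j|\le M,\qquad x_j^{(i)}=1\quad(i\ge2),$$

*such that $P_n$ divides the characteristic polynomial of $T_1\cdots T_d$. In particular, $\|T_1\|\le M$ and the other factors are unitary.*

*Proof.* Choose $s>r$ and $W>1$ with $sW<M$. Apply Lemma 2.2 to the monic polynomial whose zeros are those of $P_n$ divided by $s$. It divides a monic polynomial of degree $n$ whose other coefficients are exponentially small.

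By Proposition 3.1 with $b=1$, for large $n$ the latter is the characteristic polynomial of some $A(w,c)$ with $\max_j|w_j|=W$ and $\|c\|\le1/n$. Take $x^{(1)}=sw$ and $y=sc$. ∎

*Proof (of Theorem 3.1).* Clearly (iii) implies (i). If (i) holds, all eigenvalues lie in the closed unit disc. By (4), $\int z^k\,d\mu_{A_n}=\frac1n\operatorname{tr}A_n^k\to0$ for each $k\ge1$. This gives (ii).

Assume (ii), and fix $r,\varepsilon\in(0,1)$. The image of $\mu$ under $z\mapsto rz$ is a representing measure on $\{|z|\le r\}$. Choose $P_n$ of degree $\lfloor(1-\varepsilon)n\rfloor$, with zeros in this disc, whose zero distributions converge to it. Proposition 3.2 with $M=1$ gives products $A_n$ of contractions such that, along the admissible integers,

$$\limsup_n\operatorname{dist}(\mu_{A_n},\mu)\le\varepsilon+1-r.$$

By Lemma 2.3, the factors have symbols bounded by $5g$. Letting $r\to1$ and $\varepsilon\to0$ sufficiently slowly with $n$ gives (iii). ∎

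The first consequence identifies the test functions for which (1) is uniform.

**Corollary 3.1.** *Let $g^d\ge4$ and let $F$ be continuous on the closed unit disc. Then*

$$\lim_{n\to\infty}\ \sup_{A\in\mathcal P_n,\ \|A\|\le1}\ \Big|\frac1n\sum_jF(\lambda_j(A))-F(0)\Big|=0$$

*if and only if $F$ is harmonic in the open disc.*

*Proof.* By weak compactness and Theorem 3.1, the limit is zero if and only if $\int F\,d\mu=F(0)$ for every representing measure on the closed disc. For harmonic $F$, expand $F(rz)$ in powers of $z$ and $\bar z$, integrate, and let $r\to1$.

Conversely, let $|z_0|<1$. Apply the identity to the uniform measure on $\mathbb T$ and to the measure of Lemma 2.1 with $\nu=\delta_{z_0}$ and $M=1$. Subtracting shows that $F(z_0)$ is the Poisson integral of $F|_{\mathbb T}$ at $z_0$. ∎

**Corollary 3.2.** *Let $g^d\ge4$ and $M\ge1$. Every limit law $\mu$ of matrices $A_n\in\mathcal P_n$ with $\|A_n\|\le M$ satisfies*

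$$\mu(\{1\})\le\frac{M-1}{M+1}.$$

*Along the admissible integers, there are such matrices for which the eigenvalue $1$ has algebraic multiplicity $\big(\frac{M-1}{M+1}+o(1)\big)n$.*

*Proof.* For $t>M$, the function $\operatorname{Re}\frac{t+z}{t-z}$ is positive and harmonic on $\{|z|<t\}$. By Theorem 3.1, applied after scaling, its $\mu$-integral is $1$. Its value at $1$ is $(t+1)/(t-1)$. Letting $t\downarrow M$ gives the bound.

For attainment we may assume $M>1$. Take $1<M'<M$. Lemma 2.1 gives a representing measure on $\{|z|\le M'\}$ with mass $(M'-1)/(M'+1)$ at $1$. In Proposition 3.2, place asymptotically this proportion of the zeros of $P_n$ exactly at $1$. Then let $M'\uparrow M$ and $\varepsilon\downarrow0$ slowly. ∎

The cluster at zero can also be lost when only the preconditioning factor varies with $n$.

**Corollary 3.3.** *Let $g\ge2$. As $\{B_n\}$ ranges over the norm-bounded sequences of $g$-Toeplitz matrices, the limit laws of $\{B_nT_{n,g}(1)\}$ are exactly the measures $(1-\frac1g)\delta_0+\frac1g\mu$ with $\mu$ a representing measure.*

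*Proof.* The product has rank at most $\lceil n/g\rceil$. Together with (4), this shows that every limit law has the stated form.

Conversely, apply Theorem 3.1 with step $g^2$ and one factor, and rescale. We obtain uniformly bounded symbols $f_q$ such that $\{T_{q,g^2}(f_q)\}$ has limit law $\mu$. For $n=gq$, the last $n-q$ columns of $T_{n,g}(f_q)T_{n,g}(1)$ vanish, and its leading $q\times q$ block is $T_{q,g^2}(f_q)$. ∎

**Remark 3.1.** There is no conflict with [8], where both symbols are fixed. The argument there first shows that the normalized traces of powers tend to zero, and then passes to a cluster. Estimate (4) makes the first step uniform and needs no technical hypothesis. Theorem 3.1 shows that a norm bound gives no further information on the limit law, apart from confining it to the corresponding disc.

## 4. Generalization to unbounded sequences and fixed entries

The concluding section of [8] asks what remains when boundedness is dropped. For size-dependent entries, no restriction remains.

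**Theorem 4.1.** *Let $g^d\ge4$, let $0<M_n\to\infty$, and let $\nu$ be any probability measure on $\mathbb C$. There are $g$-Toeplitz factors with $\|T_1\|\le M_n$ and $T_2,\dots,T_d$ unitary such that $\mu_{T_1\cdots T_d}\to\nu$ along the admissible integers.*

*Proof.* Given $\varepsilon\in(0,1)$, use Lemma 2.1 to choose a representing measure within distance $\varepsilon$ of $\nu$. Its support lies in some disc $\{|z|\le r\}$, and eventually $M_n\ge r+1$. Proposition 3.2 with $M=r+1$ gives products whose eigenvalue distributions are eventually within $3\varepsilon$ of $\nu$. Let $\varepsilon\to0$ slowly. ∎

Taking $\nu=\delta_1$ and comparing with Corollary 3.2, we see that a cluster at $1$ requires unbounded norms, and that arbitrarily slow growth suffices.

We next keep the entries fixed, but bound the coefficients instead of the symbol. Let $\Omega$ be the set of $d$-tuples $a=(a^{(1)},\dots,a^{(d)})$ of two-sided sequences with $|a_k^{(i)}|\le1$. With the topology of coordinatewise convergence, $\Omega$ is compact and metrizable. Put

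$$A_n(a)=[a^{(1)}_{r-gs}]_{r,s=0}^{n-1}\cdots[a^{(d)}_{r-gs}]_{r,s=0}^{n-1}.$$

**Theorem 4.2.** *Let $g^d\ge4$. For every $a$ in a dense $G_\delta$ subset of $\Omega$, every probability measure on $\mathbb C$ is a limit law of $\{A_n(a)\}$.*

*Proof.* Let $\mathcal U$ be a nonempty open set of probability measures, and let $n_1\ge1$. The set

$$O=\{a\in\Omega:\ \mu_{A_n(a)}\in\mathcal U\text{ for some }n\ge n_1\}$$

is open, by continuity of eigenvalues. The weak topology has a countable base, so by Baire's theorem it suffices to prove that $O$ is dense. We approximate a given finitely supported $p\in\Omega$ with all $|p_k^{(i)}|<1$. Such tuples are dense in $\Omega$.

By Lemma 2.1, $\mathcal U$ contains the ball of some radius $2\varepsilon<1$ about a representing measure $\mu$. Choose $r>0$ with $\mu$ supported in $\{|z|\le r\}$. Put $C_0=\max_i\sum_k|p_k^{(i)}|$, and fix $R>C_0$ so large that

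$$s:=(R-C_0)^d\ge4r,\qquad b:=\Big(\frac{R+C_0}{R-C_0}\Big)^d<2^{\varepsilon/2}.$$

Let $n$ be large and admissible. For the $i$-th factor in (6), write $\omega_j=\zeta_{j+1}^{g^{i-1}}$ and set

$$x_j^{(i)}=R\epsilon_j+\sum_lp_l^{(i)}\omega_j^{-l}.$$

Here the signs $\epsilon_j=\pm1$ are chosen, for each $i$, so that $\sup_k|\frac1n\sum_j\epsilon_j\omega_j^k|\to0$. Random signs have this property with probability tending to $1$, by Hoeffding's inequality, since the modulus depends only on $k$ modulo $n$.

The weights in (7) now satisfy $s\le|w_j|\le sb$. Put $m=\lceil2\log_2n\rceil$. Change $x_j^{(1)}$ for $j<m$ so that $w_j=2s$, and set $x_{n-1}^{(1)}=0$. This alters $O(\log n)$ numbers by bounded amounts.

Proposition 3.1 applies to $w/s$ with $W=2$. Choose $\lfloor(1-\varepsilon)n\rfloor$ points of $\{|z|\le r\}$ whose distributions converge to $\mu$, and divide them by $s$. By Lemma 2.2 with $\varrho=1/2$, the resulting points are zeros of a monic polynomial of degree $n$ whose other coefficients are at most $2^{-\varepsilon n}e^{o(n)}$. Since $b^2<2^\varepsilon$, this is the characteristic polynomial of $A(w/s,c)$ for some $\|c\|\le1/n$.

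Put $y_j=sc_j/\prod_{i\ge2}x_j^{(i)}$, so that $y_j=O(1/n)$. Then $T_1\cdots T_d=sA(w/s,c)$, and its eigenvalue distribution lies in $\mathcal U$ for large $n$.

Finally, define the coefficients of the factors for all $k\in\mathbb Z$ by (3). The signs, the altered weights and $y$ contribute $o(1)$, uniformly in $k$. The remaining contribution is

$$\sum_{l\equiv k\ (\mathrm{mod}\ n)}p_l^{(i)}\omega_0^{k-l}.$$

For large $n$ this sum has at most one nonzero term, and it equals $p_k^{(i)}$ when $|k|<n/2$. The resulting tuples therefore belong to $O$ for large $n$, and they converge to $p$. ∎

Bounded sequences are Fourier coefficients of distributions. Theorem 4.2 makes no claim about fixed symbols in $L^1(\mathbb T)$.

## 5. Some examples

In the first two examples $g=d=2$, and $n$ runs through the powers of $3$.

**Example 1.** Let $\varphi$ be holomorphic in the unit disc, with $|\varphi|\le1$ and $\varphi(0)=0$. Every positive power of $\varphi$ has mean zero on $\mathbb T$. By Theorem 3.1, there are products of two $2$-Toeplitz contractions whose eigenvalues are distributed as $(\varphi,\mathbb T)$. For $\varphi(z)=(z+z^2)/2$, they accumulate on a limaçon.

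**Example 2.** Lemma 2.1 gives the limit law

$$\frac13\,\delta_{1/2}+\frac{4-4\cos t}{5-4\cos t}\,\frac{dt}{2\pi},$$

where the second term is carried by $z=e^{it}$. Thus a third of the eigenvalues of a product of two $2$-Toeplitz contractions can cluster at $1/2$. By Corollary 3.2, no larger proportion can.

**Example 3.** Now let $g\ge2$ and $d\ge1$ be arbitrary, and take $n=G^\ell-1$. Consider the $g$-circulants

$$Z=\sum_{\omega^n=1}e(\omega)e(\omega^g)^*,\qquad T=\sum_{\omega^n=1}x_\omega\,e(\omega)e(\omega^g)^*,$$

where $x_\omega\in[0,1]$ is constant on each cycle of $\omega\mapsto\omega^G$. The spectra of such matrices are studied in [10]. Every cycle length divides $\ell$, and at most $2G^{\ell/2}$ points lie in cycles shorter than $\ell$. The product $TZ^{d-1}$ is normal. Each cycle of length $\ell$ contributes the $\ell$-th roots of unity, multiplied by its weight, to the spectrum.

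Example 3 is extremal for the following two propositions, which hold for all $g\ge2$ and $d\ge1$. The first shows that Examples 1 and 2 require nonnormal matrices.

**Proposition 5.1.** *The limit laws of normal matrices $A_n\in\mathcal P_n$ with $\|A_n\|\le1$ are exactly the rotation invariant probability measures on the closed unit disc.*

*Proof.* Fix $k\ne l$ and put $X=A_n^k(A_n^*)^l$. By Lemma 3.1 and its adjoint, $XS^{G^l}-S^{G^k}X$ has rank bounded independently of $n$. Lemma 3.2 gives $\operatorname{tr}X=o(n)$. By normality, every limit law satisfies $\int z^k\bar z^l\,d\mu=0$ for $k\ne l$, and is therefore rotation invariant.

Conversely, choose the cycle weights in Example 3 so that their distribution converges to the required radial distribution. ∎

**Proposition 5.2.** *Uniformly over $A\in\mathcal P_n$ and $\lambda\ne0$,*

$$\dim\ker(A-\lambda I)\le(1+o(1))\frac n{\log_Gn}.$$

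*This bound is asymptotically attained along $n=G^\ell-1$.*

*Proof.* Let $V=\ker(A-\lambda I)$ and let $t\ge1$ be an integer. The tuples $(u_0,\dots,u_{t-1})\in V^t$ with $\sum_jS^ju_j=0$ form a space of dimension at least $t\dim V-n$. Impose in addition

$$(A^kS^j-S^{G^kj}A^k)u_j=0\qquad(0\le j,k<t).$$

By Lemma 3.1, these are at most $2t^2G^t$ linear conditions. Applying $A^k$ to $\sum_jS^ju_j=0$ and dividing by $\lambda^k$ now gives

$$\sum_jS^{G^kj}u_j=0\qquad(0\le k<t).$$

On the eigenline of $S$ with eigenvalue $\omega$, this is a Vandermonde system with nodes $\omega^{G^k}$. It is nonsingular unless $\omega^{G^k-G^l}=1$ for some $l<k<t$, which happens for at most $tG^t$ values of $\omega$. The solution space thus has dimension at most $t^2G^t$. Hence

$$t\dim V\le n+3t^2G^t.$$

Take $t=\lfloor\log_Gn-3\log_G\log_Gn\rfloor$ to obtain the bound.

For sharpness, take $A=Z^d$ in Example 3. It has a fixed vector for each of its cycles, and there are at least $n/\ell$ cycles. ∎

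In particular, for $M>1$ the eigenvalue $1$ constructed in Corollary 3.2 has a Jordan block of size at least $\big(\frac{M-1}{M+1}-o(1)\big)\log_Gn$.

## 6. Conclusion and future works

For products of at least two $g$-Toeplitz matrices with $g\ge2$, the zero distribution formula holds uniformly on norm balls precisely for harmonic test functions. Every distribution compatible with this formula and with the norm bound occurs as a limit law. Without the norm bound, every probability measure occurs.

Three questions remain open here.

1. The restrictions hold for all sizes, but the construction uses admissible sizes. Can every representing measure be attained along all integers?
2. The converse in Theorem 3.1 does not cover a single factor with $g=2$ or $g=3$, because there are then only finitely many admissible integers. Does it hold in these two cases?
3. Theorem 3.1 is exact for the matrix norm, and it loses a factor $5g$ in each symbol. Which limit laws occur under the constraint $\|f_{i,n}\|_\infty\le1$?
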